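# Tight Dynamic Regret for Piecewise-Converging Bandits via Look-Ahead Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

An edge server that fine-tunes several adapters must allocate updates whose gains decay with use and restart whenever a slot changes. Li et al. [2026] model this as a piecewise-converging bandit and state a logarithmic dynamic regret bound. That bound cannot hold as stated, because its benchmark keeps earning from saturated adapters. We replace the benchmark by its feasible counterpart, the greedy oracle that follows its own schedule, and determine the minimax regret. With $K$ slots, $M$ segments, $H$ unannounced changes, gaps at least $\Delta$ and fixed noise levels, it is $\Theta(M\log T/\Delta^2+\sqrt{KHT})$ for long horizons. Our upper bound covers arbitrary non-increasing reward curves and assumes neither a saturation margin nor positive gaps. A segment that the oracle never uses costs only $O(\log T/\Delta)$, whereas $\log T/\Delta^2$ is unavoidable for segments that wait for their turn. We also give a guarantee that needs no monitoring signal. The main tool is a deterministic coupling that limits how far scheduling errors propagate through asynchronous replacements.

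## 1 Introduction

A multi-tenant edge server holds a few adapters in GPU memory and trains one at a time. Training lowers an adapter's next marginal gain. Replacing a tenant, or shifting its data, starts a new learning curve and discards what remained of the old one.

Li et al. [2026] formalize this problem and propose WCA-UCB. Their Theorem 1 states the dynamic regret bound

$$O\Big(\log T\sum_{(i,j)}\Delta_{i,j}^{-2}+M\max\{\omega_{\rm sat},\omega_{\rm deg}\}\Big), \tag{1}$$

where $\Delta_{i,j}$ are segment gaps and $\omega_{\rm sat},\omega_{\rm deg}$ are detection windows. It assumes that each curve jumps from a positive margin to a negative one, that segment averages are separated, and that a proxy signal rises at each change.

Two obstacles arise. The benchmark behind (1) never saturates, so every scheduler can have linear regret against it. Also, an unannounced change is invisible until its slot is pulled, which forces regret of order $\sqrt T$. We therefore compare with the oracle that takes the largest available gain and uses up the curves as it does so.

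The learner and this oracle soon have different pull counts. An update spent too early on one adapter displaces a later update on another, and the displacement can pass through many tenants. We control these chains by a coupling argument.

Our contributions are: (1) a regret bound for all non-increasing curves, without saturation or gap assumptions; (2) an improvement from $\Delta^{-2}$ to $\Delta^{-1}$ for segments that are never best; (3) a monitoring rule with optimal cost for an unknown number of hidden changes, and a version without a proxy; and (4) lower bounds that match up to constant factors.

## 2 Related Work

**Decaying rewards.** Without resets, the greedy oracle is optimal [Heidari et al., 2016], and FEWA and RAW-UCB attain logarithmic regret in terms of window-dependent gaps [Seznec et al., 2019, 2020]. Our index is a running minimum of the RAW-UCB index. Seznec et al. [2020] treat decay with use and decay with time separately. They show that mixing the two forces linear regret against the best schedule in hindsight. Cortes et al. [2017] allow rotting arms with jumps, but measure regret along the learner's own path. To our knowledge, no valid logarithmic bound against the greedy oracle's own schedule was known under asynchronous resets.

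**Scheduling and change detection.** Basu et al. [2019] compare UCB with a greedy oracle in blocking bandits, and Genalti et al. [2026] learn the weights of expiring packets. In both models the mean rewards are fixed. Piecewise-stationary bandits admit $\tilde O(\sqrt{KHT})$ regret [Auer et al., 2019], with refinements for class-specific changes [Levy et al., 2026], but there the means do not depend on past pulls. Our monitoring combines CUSUM [Page, 1954], evidence-driven sampling [Banerjee and Veeravalli, 2012], and an exploration rate that grows with the number of alarms [Auer et al., 2019, Besson et al., 2022]. Our lower bound for hidden changes adapts that of Garivier and Moulines [2008].

## 3 Preliminaries & Problem Formulation

### 3.1 Bandit Formulation

**Slots and segments.** There are $K\ge2$ slots and $T\ge K$ rounds. Each slot's time axis is divided into *segments*. Let $\mathcal S$ be the set of all $M$ segments. Segment $a$ is resident during an interval $S_a$ and has a mean net reward curve $\mu_a$. All of these are fixed in advance and unknown to the learner.

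The start of a segment is either *announced*, as for initial segments and tenant replacements, or *hidden*. There are $H$ hidden changes.

**Actions and observations.** In round $t$ the learner chooses $a_t$, which is a resident segment or the no-op action $0$. We regard the no-op as an additional segment, outside $\mathcal S$, that is always resident and has $\mu_0\equiv0$.

**Assumption 1** (Convergence). *Each $\mu_a:\mathbb N\to[-1,1]$ is non-increasing. The $n$-th pull of $a$ returns $\mu_a(n)$ plus conditionally centered $B$-sub-Gaussian noise, where $B>0$.*

**Assumption 2** (Proxy, used only where stated). *A pull of $a$ also returns $\theta_a$ plus conditionally centered $B_z$-sub-Gaussian noise, where $B_z>0$. Each hidden change raises its slot's proxy mean $\theta$ by at least $\gamma>0$.*

### 3.2 Dynamic Oracle

Let $n_a(t)$ and $n_a^*(t)$ count the pulls of $a$ through round $t$ by the learner and by the oracle. The oracle chooses a resident $a_t^*$ maximizing $\mu_a(n_a^*(t-1)+1)$, preferring the no-op in a tie. Call this maximum $v_t\in[0,1]$. The regret is

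$$R(T)=\mathbb E[\mathcal R],\qquad \mathcal R=\sum_{t\le T}\big(v_t-\mu_{a_t}(n_{a_t}(t))\big).$$

Li et al. assume that $\mu_a$ is positive for $\nu_a$ pulls, with average $\bar\mu_a$, and negative afterwards. Their regret, written $R^{\rm avg}(T)$ here, replaces $v_t$ by the largest resident $\bar\mu_a$.

**Proposition 1.** *(i) There is an instance satisfying the hypotheses of Li et al. on which every scheduler has $R^{\rm avg}(T)\ge T/2-3/4$. (ii) If $a_t^*$ always has the largest resident average and $n_a^*(T)\le\nu_a$ for all $a$, then $R^{\rm avg}(T)\le R(T)$.*

*Proof.* For (i), take two slots without changes. Their first pulls have means $1/2$ and $1/4$, and all later pulls have mean $-1/2$. The hypotheses hold with $\omega_{\rm sat}=1$ and saturation margin $1/8$. The benchmark is $T/2$, while no scheduler earns more than $3/4$.

For (ii), monotonicity gives $\sum_{n\le N}\mu_a(n)\ge N\bar\mu_a$ for $N\le\nu_a$. Take $N=n_a^*(T)$ and sum over $a$. ∎

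## 4 Methodology

Our scheduler, Audited Minimum-Window UCB (AMW-UCB), has an *announced mode*, a *proxy mode* and a *reward mode*.

### 4.1 Minimum-window index

Each slot keeps a history of its rewards. Put $\beta=B\sqrt{8\ln T}$ and

$$U_i=\min_W\Big\{\operatorname{mean}(W)+\beta/\sqrt{|W|}\Big\}, \tag{2}$$

where $W$ ranges over all windows of consecutive entries in the history of slot $i$. An empty history has index $+\infty$, and the no-op has index $0$. In an *index round* the scheduler chooses the largest index.

Every announced change *resets* its slot, which erases the history. Between resets an index never increases. In announced mode every round is an index round.

### 4.2 Detection of hidden changes

**Audits.** An audit pulls one slot in consecutive blocks of $\omega$ rounds and labels each block *high* or *low*. Its rewards enter the history. The slot has a counter $Q$, which becomes $Q+3$ after a high block and $\max\{0,Q-1\}$ after a low block. If $Q\ge q:=\lceil3\log_2T\rceil$, an *alarm* resets the slot. Otherwise the audit ends once its low blocks outnumber its high blocks.

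The counter persists between audits. A reset sets it to zero and stops any audit or calibration of that slot.

**Proxy mode.** Let $\omega=\lceil96B_z^2/\gamma^2\rceil$ and $m=\lceil2048B_z^2\ln T/\gamma^2\rceil$. After each reset the slot must be calibrated. An attempt pulls it $2m$ times without recording rewards. Let $\bar z_1,\bar z_2$ be the proxy averages of the two halves. The attempt succeeds if $\bar z_2\le\bar z_1+\gamma/8$, and is repeated otherwise. After a success, a block is high if its proxy average exceeds $\bar z_1+\gamma/2$.

**Reward mode.** Given $\varepsilon\in(0,1]$, let $\omega=\lceil24B^2/\varepsilon^2\rceil$ and $w=\lceil4\beta^2/\varepsilon^2\rceil$. Restrict (2) to $|W|\le w$ and add $\varepsilon$ to each slot's index. A block is high if its average reward exceeds $U-\varepsilon/2$, where $U$ is the slot's index at the start of the audit. There is no calibration.

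**Algorithmic overview.** In the last two modes, the scheduler first continues any running audit or calibration attempt. If none is running, it starts any calibration that is due. Otherwise the round is *free*. After $A$ alarms in total, a free round starts an audit of a uniformly random slot with probability

$$p_A=\min\Big\{1,\sqrt{K(A+1)/(T\omega)}\Big\},$$

and is an index round otherwise.

## 5 Theoretical Analysis

Define the *look-ahead gap*

$$\Delta_a(h)=\min\big\{v_t-\mu_a(n_a^*(t)+h):\ t\in S_a,\ a_t^*\ne a\big\},$$

with $\min\emptyset=\infty$. It is non-decreasing in $h$, and $\Delta_a:=\Delta_a(1)$ is the ordinary gap. Let $h_a$ be the least $h\ge1$ such that $\Delta_a(h)\ge4\beta/\sqrt h$ or $h=|S_a|$. In particular,

$$h_a\le1+128B^2\ln T/\Delta_a^2 .$$

Let $\mathcal S_0$ be any set of segments with $\Delta_a>0$ that the oracle never pulls, and let $\mathcal S_1=\mathcal S\setminus\mathcal S_0$. Put

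$$\Gamma=12\sum_{a\in\mathcal S_1}h_a+\sum_{a\in\mathcal S_0}\frac{20+320\beta^2}{\Delta_a}.$$

**Theorem 1** (Regret of AMW-UCB). *Under Assumption 1, the following hold with absolute implied constants.*

*(a) If $H=0$, announced mode has $R(T)\le\Gamma+4$.*

*(b) Under Assumption 2, proxy mode has*
$$R(T)\le\Gamma+12\sqrt{K(H+1)T\omega}+O(M\omega\ln T).$$

*(c) If $\Delta_a(w)\ge4\varepsilon$ for all $a\in\mathcal S$, reward mode has*
$$R(T)\le12\sqrt{K(H+1)T\omega}+O(M\omega\ln T/\varepsilon).$$

No mode needs $M$, $H$ or a minimum segment length. The first two need no information about the curves.

**Comparison with (1).** The gap $\Delta_{i,j}$ of Li et al. is an infimum over the segment's lifetime before saturation, so it is positive only for segments that are not best at any of those times. Theorem 1 charges never-best segments $\log T/\Delta$ in place of $\log T/\Delta^2$, and it has no saturation-detection term.

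It also remains informative when ordinary gaps vanish. Suppose $\mu_a(n+1)\le\max\{\mu_a(n)-\rho,-\tau\}$ for all $n$, with $\rho,\tau>0$. Then $\Delta_a(h)\ge\min\{(h-1)\rho,\tau\}$, and hence

$$h_a=O\big(1+(\beta/\rho)^{2/3}+\beta^2/\tau^2\big),$$

however often this curve ties with others.

**Theorem 2** (Lower bounds). *Let the noises be independent Gaussians with variances $B^2$ and $B_z^2$, and fix any scheduler.*

*(a) Let $1\le N\le T/2$, $\delta_1,\dots,\delta_N\in(0,1/8]$ and $L=\lfloor T/(2N)\rfloor$. Some instance has $H=0$, at most $K+3N$ segments, $N$ segments with gaps $\delta_1,\dots,\delta_N$, all other gaps at least $1/4$, and*
$$R(T)\ge\sum_{j=1}^N\frac{B^2}{32\delta_j^2}\ln\frac{L\delta_j^2}{B^2}.$$

*(b) Let $(k,\delta)=(K-1,1/4)$, or let $k=1$ and $0<\delta\le1/8$. Put $\omega_*=\max\{1,\min\{B^2/\delta^2,B_z^2/\gamma^2\}\}$. If $H\ge1$ and $T\ge4Hk\omega_*$, some instance has at most $H$ hidden changes, at most $K+5H$ segments, all gaps at least $\delta$, and*
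$$R(T)\ge2^{-12}\sqrt{kHT\omega_*}.$$

*These instances satisfy Assumptions 1 and 2. In each, the oracle's schedule is optimal in hindsight and $R^{\rm avg}(T)=R(T)$.*

Thus hidden changes rule out logarithmic regret even when the original benchmark is feasible. Taking $B_z=\infty$ shows that, for fixed $K$ and $H\ge1$, the leading term of Theorem 1(c) is optimal as well.

**Corollary 1.** *Fix $B,B_z,\gamma$. Let $\Delta\le1/8$, $M\ge3K+5H$ and $T\ge C(M/\Delta^2)^2$, with $C$ sufficiently large. Consider instances satisfying Assumptions 1 and 2 with at most $M$ segments, at most $H$ hidden changes and all gaps at least $\Delta$. Their minimax regret is*
$$\Theta\big(M\ln T/\Delta^2+\sqrt{KHT}\big).$$

Finally, a scheduler that keeps up with the greedy oracle cannot substantially beat it. For fixed $J$ and $\Delta$ below, logarithmic regret at all times allows only a logarithmic advantage.

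**Proposition 2.** *Suppose the oracle's choice always beats its other options, including the no-op, by at least $\Delta\in(0,1]$. Suppose time splits into $J$ intervals on which its choice and the resident set are constant. If a scheduler has $R(t)\le r$ for all $t\le T$, where $r\ge0$, then $R(T)\ge-r(5/\Delta)^J$.*

**Proof outline.** Appendix A attaches a token to each pull on which the learner is ahead of the oracle. Tokens travel along alternating paths, as in online matching [Karp et al., 1990], and lose value as they travel. The key step shows that at most $2\sum_ah_a$ of them fall across any fixed threshold. Integrating over thresholds gives a pathwise regret bound, to which we add the cost of monitoring.

## 6 Limitations

Our upper bounds concern the greedy oracle, which need not be optimal in hindsight. They are tight in the minimax sense, but not on every instance. Reward mode needs a resolution $\varepsilon$, and we do not know whether the extra $1/\varepsilon$ in its logarithmic term is necessary. Computing (2) directly uses the whole history. The results are theoretical, and we report no experiments.

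## 7 Conclusion

We determined the minimax dynamic regret of piecewise-converging bandits against the greedy oracle. One index handles arbitrary convergence curves without a saturation detector. Segments that wait for their turn can cost $\log T/\Delta^2$, segments that are never needed cost $\log T/\Delta$, and hidden changes cost $\sqrt{KHT}$.

## A Technical Proofs

### A.1 Coupling the Two Schedules

Sections A.1–A.3 are deterministic. An *item* $(a,n)$ is the $n$-th pull of $a$ and has value $\mu_a(n)$. In round $t$ the learner takes an item $x_t$ and the oracle takes an item $y_t$. At any moment, an item is *surplus* if only the learner has taken it, and *missing* if only the oracle has. Thus $\mathcal R$ is the final value of the missing items minus that of the surplus items.

Suppose $X$ rounds are *exceptional* and the others are *regular*. Each round has a number $\lambda_t\in[0,1]$, equal to $1$ in exceptional rounds and to $0$ in regular no-op rounds. Given integers $h_c\ge1$, $n_c^0\ge0$ and reals $d_c>0$, consider the following conditions on every regular round $t$, where $x_t=(c,n)$.

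- **(P1)** If $c$ was resident in a regular round $u<t$, then $\lambda_t\le\lambda_u$.
- **(P2)** If $y_t$ was not surplus before round $t$, then $\lambda_t\ge v_t$.
- **(P3)** If $c\in\mathcal S_1$, then $n>h_c$, $\Delta_c(h_c)\ge d_c$, and $\lambda_t\le\mu_c(n-h_c)+d_c/2$.
- **(P4)** If $c\in\mathcal S_0$, then $n>n_c^0$, and $\lambda_t\le\mu_c(n-k)+2\beta/\sqrt k$ for $1\le k<n-n_c^0$.

We keep one token on each surplus item. A round with $x_t=y_t$ changes nothing. Every other round has one of four types.

| Type | $x_t$ | $y_t$ | Effect on tokens |
|---|---|---|---|
| Birth | becomes surplus | becomes missing | a token of *level* $\lambda_t$ is placed on $x_t$ |
| Move | becomes surplus | was surplus | the token on $y_t$ moves to $x_t$ |
| Swap | was missing | becomes missing | none |
| Death | was missing | was surplus | the token on $y_t$ is removed |

At a birth $a_t\ne a_t^*$, since one segment cannot have both a surplus item and a missing item.

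A token is *touched* when it is born, moves or dies. It is *clean* if it is touched only in regular rounds. For a clean token $p$, let $\ell(p)$ be its level and $t(p)$ its last touch. Define its *drop* by $D(p)=(\ell(p)-\lambda_{t(p)})_+$.

### A.2 Total Drop of the Tokens

**Lemma 1.** *Under (P1)–(P3), $\sum_{p\text{ clean}}D(p)\le2\sum_{c\in\mathcal S_1}h_c$.*

*Proof.* Fix $\eta\in[0,1)$. Say that a clean token *crosses* if $\lambda_{t(p)}\le\eta<\ell(p)$. By integration over $\eta$, it suffices to show that at most $2\sum_{\mathcal S_1}h_c$ tokens cross.

Let $s$ be the birth round of a crossing token. Then $\lambda_s>\eta$, and $\lambda_s\ge v_s$ by (P2). Let $u<s$ be the last regular round with $\lambda_u<\lambda_s$, or $u=0$ if there is none. Every regular $t\in(u,s]$ has $\lambda_t\ge\lambda_s>\eta$.

Consider any crossing token born in $(u,s]$. Its last touch must come after $s$. After round $s$ it sits on an item $x_t=(c,n)$, taken in a regular round $t\in(u,s]$. We have four facts.

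1. Since $\lambda_t>0$, we have $c\ne0$.
2. The oracle takes $(c,n)$ after round $s$. Hence $c\in\mathcal S_1$, and $c$ is resident at $s$.
3. Segment $c$ starts in $(u,s]$. Otherwise (P1) would give $\lambda_t\le\lambda_u<\lambda_s$.
4. After round $s$, segment $c$ has a surplus item and $a_s^*$ has a missing one. Hence $c\ne a_s^*$.

If $n\ge n_c^*(s)+2h_c$, then (P3) and the definition of the look-ahead gap give

$$\lambda_t\le\mu_c(n_c^*(s)+h_c)+d_c/2\le v_s-d_c/2<\lambda_s,$$

a contradiction. Therefore $n_c^*(s)<n<n_c^*(s)+2h_c$.

Distinct tokens sit on distinct items. So the number of crossing tokens born in $(u,s]$ is at most the sum of $2h_c$ over the segments $c\in\mathcal S_1$ that start in $(u,s]$.

Apply this to the latest birth of a crossing token, then to the latest such birth at or before $u$, and so on. The resulting intervals are disjoint and cover all these births. Each segment starts in at most one of them. ∎

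### A.3 Pathwise Regret Bounds

**Lemma 2.** *Under (P1)–(P4),*
$$\mathcal R\le2X+10\sum_{c\in\mathcal S_1}h_c+\sum_{c\in\mathcal S_0}\frac{20+320\beta^2}{\Delta_c}.$$

*Proof.* Give an item that becomes missing in round $u$ the price $\lambda_u$. This is at least its value, by (P2) or because $\lambda_u=1$. Let $\Phi$ be the total price of the missing items minus the total level of the tokens. Define the *cost* of a token that survives round $T$ as its level minus the value of its final item. Then $\mathcal R$ is at most the final $\Phi$ plus these costs.

Births and moves leave $\Phi$ unchanged. In a swap or death, let $u$ be the round in which $x_t$ became missing. If $t$ is regular, then $\lambda_t\le\lambda_u$, by (P1) or because $\lambda_u=1$.

- A swap changes $\Phi$ by $\lambda_t-\lambda_u$. This is at most $0$ in a regular round and at most $1$ otherwise.
- A death changes $\Phi$ by $\ell(p)-\lambda_u$, which we call the cost of that token. If the token is clean, this cost is at most $D(p)$.

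Every token costs at most $2$. An exceptional round is a swap or touches at most one token. Thus swaps and unclean tokens contribute at most $2X$ in total.

Now let $p$ be a clean survivor on $(c,n)$, and write $\ell=\ell(p)$ and $\lambda=\lambda_{t(p)}$. If $c=0$, its cost is $D(p)$. Assume $c\ne0$.

At every touch $t$ we have $v_t\le\ell$. At birth this is (P2). At each touch, the token lands on an item of a resident segment that the oracle has not taken, so this item has value at most $v_t$. That value is the oracle's reward at the next touch, which proves the claim by induction.

When the token first lands in $c$, the oracle is not pulling $c$. Consequently, for every $h\ge1$,

$$\ell\ge\mu_c(n_c^*(T)+h)+\Delta_c(h). \tag{3}$$

**Survivors in $c\in\mathcal S_1$.** Those with $n<n_c^*(T)+2h_c$ cost at most $4h_c$ in total. For the others, (3) gives $\ell-\mu_c(n-h_c)\ge d_c$. With (P3), this yields $\ell-\mu_c(n-h_c)\le2(\ell-\lambda)$. Their cost is therefore at most

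$$2D(p)+\mu_c(n-h_c)-\mu_c(n).$$

The differences are nonnegative, and their sum over $n>h_c$ telescopes to at most $2h_c$.

**Survivors in $c\in\mathcal S_0$.** Put $g_n=\mu_c(1)+\Delta_c-\mu_c(n)$. This sequence is non-decreasing and lies in $[\Delta_c,2]$. By (3), $\ell-\mu_c(n)\ge g_n$. Hence

$$\ell-\mu_c(n)\le2D(p)+2(\lambda-\mu_c(n))-g_n .$$

Group the integers $n>n_c^0$ according to $g_n\in[x,5x/4)$, where $x=\Delta_c(5/4)^j$ and $j\ge0$. Each group is an interval. A token on its first member costs at most $2\le4/x$. On its $(k+1)$-th member, (P4) gives $\lambda-\mu_c(n)\le x/4+2\beta/\sqrt k$. The cost there exceeds $2D(p)$ by at most $4\beta/\sqrt k-x/2$.

This excess is positive only for $k<64\beta^2/x^2$, so its positive parts sum to at most $64\beta^2/x$. Since $\sum_x1/x=5/\Delta_c$, all groups together add at most $(20+320\beta^2)/\Delta_c$.

Finally, Lemma 1 bounds $2\sum_pD(p)$ by $4\sum_{\mathcal S_1}h_c$. Adding the contributions proves the lemma. ∎

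Reward mode uses a weaker bound that does not need (P1).

**Lemma 3.** *If $\mathcal S_0=\emptyset$ and (P2), (P3) hold, then $\mathcal R\le2X+\sum_c16h_c/d_c$.*

*Proof.* Missing and surplus items are equally numerous, so $\mathcal R$ is at most twice the number of births. Consider a regular birth on $(c,n)$ in round $t$. If $c=0$, then (P2) gives $v_t=0$ and so $a_t^*=0$, which is impossible at a birth. Otherwise,

$$\mu_c(n+h_c)+d_c\le v_t\le\lambda_t\le\mu_c(n-h_c)+d_c/2.$$

The differences $\mu_c(n-h_c)-\mu_c(n+h_c)$ are nonnegative and sum to at most $4h_c$. Thus $c$ has at most $8h_c/d_c$ regular births. ∎

### A.4 Concentration and Audits

A slot's *anchor* is a segment determined after each reset. In proxy mode it is the segment of the $m$-th pull of the successful calibration. In the other modes it is the segment resident at the first decision after the reset. A slot with an anchor is *synchronized* while that anchor is resident, and *stale* afterwards.

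A *failure* is any of the following events:

- the average reward noise of some $k$ consecutive pulls of a slot exceeds $\beta/\sqrt k$ in absolute value;
- in proxy mode, the average proxy noise of $m$ consecutive pulls of a slot exceeds $\gamma/16$ in absolute value;
- a synchronized slot raises an alarm.

The Azuma–Hoeffding inequality bounds each tail at $x$ of an average of $k$ conditionally centered $B$-sub-Gaussian variables by $e^{-kx^2/(2B^2)}$. A union bound gives probabilities at most $2/T$ and $2/T^2$ for the first two kinds of failure.

Before any failure, a synchronized slot's index is at least the mean of its next pull, plus $\varepsilon$ in reward mode. Within a calibration attempt, proxy means are non-decreasing. The anchor's mean therefore lies between the true averages of the two halves. A successful attempt before any failure thus has

$$|\bar z_1-\theta_{\rm anchor}|\le\gamma/4. \tag{4}$$

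Call a block *null* if no failure precedes it and all its rounds lie in its slot's anchor. This is determined when the block starts. By the preceding facts and the choice of $\omega$, a null block is high with conditional probability at most $e^{-3}<1/16$.

Call a free round *exposed* if some slot has the following property. At least $q\omega$ rounds remain in its segment, and in an audit started now, each of the first $q$ blocks would be high with conditional probability at least $15/16$. Put $V=\sqrt{K(H+1)T\omega}$.

**Lemma 4.** *In proxy and reward mode, failure has probability at most $4/T$. Before the first failure there are at most $H$ alarms and at most $M$ resets. In that period, the expected number of audit rounds is at most $M\omega(q+3)+2V$, and the expected number of exposed index rounds is at most $4V$.*

*Proof.* We use Ville's inequality: a nonnegative supermartingale starting at $1$ reaches $x$ with probability at most $1/x$.

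**False alarms.** Give a block the increment $Y=3$ if it is high and $Y=-1$ if it is low. A null block has $\mathbb E[2^Y\mid\text{past}]\le8/16+15/32<1$. If the first failure is an alarm, some run of consecutive null blocks of one slot has total increment at least $q$. There are at most $KT$ starting positions, so this has probability at most $KT2^{-q}\le1/T$. The total failure probability is thus at most $4/T$.

Every alarm before a failure follows a hidden change of its slot since the last reset. This bounds the alarms by $H$. There are $M-H$ announced starts, so there are at most $M$ resets.

**Audit rounds.** Between two resets of a slot, suppose $j$ audits produce $n_+$ high and $n_-$ low blocks. The stopping rule gives $n_--n_+\le j$, and the counter gives $3n_+-n_-\le q+2$. Hence $n_++n_-\le q+2+2j$. At most one further block is incomplete. The expected total number of audits is at most $Tp_H\le V/\omega$, which gives the stated bound.

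**Exposed rounds.** Audit the slot that makes a round exposed, and let $n_\pm$ now count only this audit's blocks. Over its first $q$ blocks, $15^{n_--n_+}$ is a supermartingale. So the low blocks ever outnumber the high ones with probability at most $1/15$. Otherwise an alarm occurs within $q$ blocks, because $Q\ge3n_+-n_-\ge n_++n_-$.

An exposed round with $A=k$ therefore starts an audit ending in an alarm with conditional probability at least $p_k/(2K)$. For fixed $k$, at most one round does so. The expected number of exposed rounds with $A=k$ is thus at most $2K/p_k$. If $p_k=1$, none of them is an index round. Summing over $k$ gives

$$\sum_{k=0}^H2\sqrt{KT\omega/(k+1)}\le4V.\qquad∎$$

### A.5 Completion of the Proof of Theorem 1

Since $\mathcal R\le2T$, failures contribute at most $4$ to the regret in announced mode and at most $8$ otherwise. We verify the conditions on runs without failure, and count exceptional rounds only before the first failure. In a regular round, $\lambda_t$ is the smaller of $1$ and the winning index.

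**Parts (a) and (b).** Use $h_c$ from Section 5 and put $d_c=4\beta/\sqrt{h_c}$. Call an index round regular if all slots are synchronized and, when $a_t=c\in\mathcal S_1$, that slot's history already has at least $h_c$ entries. All other rounds are exceptional. Let $n_c^0$ count the pulls of $c$ before its synchronized history starts.

A synchronized slot is not reset until its segment ends. Its index therefore never increases, which gives (P1). If $y_t$ is not surplus, the learner is not ahead on $a_t^*$. The index of $a_t^*$ is then at least $v_t$, which gives (P2).

When item $(c,n)$ is chosen, the window of the last $k$ entries bounds its index by $\mu_c(n-k)+2\beta/\sqrt k$. This gives (P4) and the index bound in (P3). A regular pull of $c\in\mathcal S_1$ also implies $h_c<|S_c|$, and hence $\Delta_c(h_c)\ge d_c$.

Short histories cause at most $\sum_{\mathcal S_1}h_c$ exceptional rounds. In announced mode there are no others, so Lemma 2 proves (a).

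In proxy mode, each reset is followed by at most one calibration attempt that succeeds or is cut short. Every other attempt contains a hidden change, since an attempt inside one segment succeeds. Calibration thus takes at most $2m(M+H)$ rounds.

By (4), a stale slot has proxy mean at least $\bar z_1+3\gamma/4$. Its blocks are therefore high with conditional probability at least $15/16$. An index round with a stale slot is exposed unless it is among the last $q\omega$ rounds of a segment with a hidden start. Lemma 4 now bounds the expected number of exceptional rounds by

$$\sum_{\mathcal S_1}h_c+2m(M+H)+M\omega(q+3)+Hq\omega+6V.$$

Since $m=O(\omega\ln T)$, Lemma 2 proves (b).

**Part (c).** Take $\mathcal S_0=\emptyset$, $h_c=w$ and $d_c=4\varepsilon$. Call an index round regular if it satisfies (P2) and, unless $a_t=0$, the slot's last $w$ pulls belong to both its history and its current segment. Then (P3) holds, because $\varepsilon+2\beta/\sqrt w\le2\varepsilon$. At most $(M+H)w$ index rounds violate the condition on the last $w$ pulls.

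It remains to count the unexposed index rounds that violate (P2). In such a round let $b=a_t^*$, $n=n_b(t-1)$ and $n^*=n_b^*(t)$, and let $U$ be the index of $b$. Then $b\ne0$, $n<n^*$ and

$$U<\mu_b(n^*)\le\mu_b(n+1).$$

The minimizing window must therefore contain a pull made before $b$ began. So $b$ had a hidden start, and its slot has not been reset since.

Fix $b$ and set aside its last $q\omega$ rounds. In the remaining rounds we must have $\mu_b(n+q\omega)\le U$, since otherwise the round would be exposed. Distinct rounds have distinct values of $n^*$.

- If $n<w$, then $n^*<n+q\omega<w+q\omega$.
- If $n\ge w$, all windows containing a pull from before $b$ are complete. Thus $U$ is the same number in all these rounds. The inequalities $\mu_b(n^*+q\omega)\le U<\mu_b(n^*)$ hold for at most $q\omega$ values of $n^*$.

There are therefore at most $H(w+3q\omega)$ unexposed violations. By Lemma 4 and $w=O(\omega\ln T)$, the expected number of exceptional rounds is at most $6V+O(M\omega\ln T)$. Lemma 3 gives $\mathcal R\le2X+4Mw/\varepsilon$, which proves (c). ∎

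### A.6 Proof of Theorem 2 and Corollary 1

We use three standard facts [Lattimore and Szepesvári, 2020, Chapters 14–15]:

- The KL divergence between two interaction laws is the expected sum, under the first law, of the divergences of the observations.
- Pinsker's inequality: $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
- The Bretagnolle–Huber inequality: $\mathbb P(E)+\mathbb P'(E^c)\ge e^{-\mathrm{KL}(\mathbb P,\mathbb P')}/2$.

Write $[x,\nu]$ for the curve equal to $x$ for $\nu$ pulls and to $-1/2$ afterwards. A *filler* has curve $[1/8,T]$. Slots not mentioned hold fillers throughout. Changes are announced unless stated otherwise, and every change raises its slot's proxy mean by $\gamma$.

Each construction consists of phases of $2L$ rounds, with scenarios drawn independently across phases. In leftover rounds, slot 1 has constant mean $1/2$ and the other slots have constant means at most $1/4$. We bound each phase's expected regret conditionally on the earlier history and scenarios. Some fixed choice of scenarios then attains the sum of these bounds.

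**Part (a).** Use $N$ phases. In phase $j$, put $\delta=\delta_j$. Start slot 1 with $[1/2,L]$ and slot 2 with $[1/2\pm\delta,L]$, with a uniform sign. At mid-phase, replace the better segment by a filler.

The oracle takes the $L$ positive items of the better segment and then those of the other. Let $Z$ count the first-half rounds in which the learner does not pull the better segment. The learner loses $Z$ items worth at least $1/2$, and every item outside the oracle's set is worth at most $1/8$. The phase regret is thus at least $Z/4$.

Put $d=B^2/\delta^2$, and let $x$ be the expected number of first-half pulls of slot 2 under the minus sign. The first-half laws have divergence $2x/d$. Apply the Bretagnolle–Huber inequality to the event that slot 1 receives at most $L/2$ first-half pulls. Together with $\mathbb E_-Z\ge x$, this gives

$$\mathbb E_-Z+\mathbb E_+Z\ge\max\Big\{x,\frac L4e^{-2x/d}\Big\}\ge\frac d4\ln\frac Ld.$$

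For the last step, if $x<(d/4)\ln(L/d)$, the second term exceeds $(d/4)\sqrt{L/d}$. Averaging over the sign gives phase regret at least $(d/32)\ln(L/d)$.

**Part (b).** Use $H$ phases with $L=\lfloor T/(2H)\rfloor\ge T/(4H)\ge k\omega_*$. Put $P=\lceil\sqrt{kL\omega_*}\rceil$, so that $P\le L$ and $P^2\le4kL\omega_*$. The first half of a phase contains $\lfloor L/P\rfloor\ge L/(2P)$ consecutive windows of length $P$.

Initially slot 1 has mean $1/2$, and $k$ *candidate* slots have mean $1/2-\delta$. With probability $1/2$ the scenario is $\emptyset$, which has no hidden change. Otherwise choose a candidate $i$ and a window $j$ uniformly. A hidden change gives $i$ mean $1/2+\delta$ during that window, and an announced change follows it. (A hidden change that coincides with an announced start is merged with it.)

The two constructions are completed as follows.

- *Case $(k,\delta)=(K-1,1/4)$.* All curves are constant, and the announced change restores mean $1/4$.
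- *Case $k=1$, $\delta\le1/8$.* Both slots start new segments in each phase, the candidate with $[1/2-\delta,L]$. In scenario $\emptyset$, slot 1 has curve $[1/2,L]$ and becomes a filler at mid-phase. In scenario $(i,j)$, the candidate becomes a filler after window $j$. In that scenario slot 1 has curve $[1/2,jP]$, and is replaced by $[1/2,T]$ after round $(j+1)P$ of the phase.

In scenario $\emptyset$, each first-half round not spent on slot 1 costs at least $1/4$. In the second case this follows as in part (a).

In scenario $(i,j)$, let $Z$ count the rounds of window $j$ not spent on $i$, and let $Z'$ count the candidate pulls earlier in the phase. The regret is at least $(Z-Z')_+/4$. This is immediate in the first case. In the second, consider the first $(j+1)P$ rounds. The oracle takes $P$ items of value $1/2+\delta$ and $jP$ items of value $1/2$. The learner takes at most $P$ items above $1/2$, and at least $Z-Z'$ items of value at most $1/8$. In later rounds the oracle earns the largest possible mean.

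Let $y_{ij}$ be the expected number of pulls of $i$ in window $j$ under $\emptyset$. Let $y$ be the expected number of first-half candidate pulls under $\emptyset$. If $y\ge P/256$, scenario $\emptyset$ has regret at least $P/1024$.

Otherwise, the average of the $y_{ij}$ is at most $2Py/(kL)\le\omega_*/32$. Through the end of window $j$, scenarios $\emptyset$ and $(i,j)$ differ only in the observations of $i$ in that window. Their total variation distance is at most $y_{ij}$, by coupling until the first such pull. Their divergence is

$$y_{ij}\Big(\frac{2\delta^2}{B^2}+\frac{\gamma^2}{2B_z^2}\Big).$$

Using the coupling bound when $\omega_*=1$ and Pinsker's inequality otherwise, we get $\mathrm{TV}\le\sqrt{2y_{ij}/\omega_*}$. By Jensen's inequality, the average of these distances is at most $1/4$.

Now $\mathbb E_{ij}[P-Z]\le y_{ij}+P\cdot\mathrm{TV}$ and $\mathbb E_{ij}Z'\le y$. The average of $\mathbb E_{ij}[Z-Z']$ is therefore at least $3P/4-2P/256\ge P/2$.

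Whichever range $y$ lies in, the expected phase regret is at least $P/2048$. Summing over phases gives $2^{-12}\sqrt{kHT\omega_*}$.

In all constructions, the phase regret is nonnegative for every schedule. The oracle always takes a positive item from the segment with the largest average, and its value equals that average. The stated gaps and segment counts can be read off the constructions. This proves Theorem 2. ∎

For Corollary 1, the upper bound is Theorem 1(a) when $H=0$ and Theorem 1(b) otherwise. For the lower bound, apply Theorem 2(a) with $N=\lfloor(M-K)/3\rfloor\ge M/12$ and all $\delta_j=\Delta$. For large $C$ we have $L\Delta^2/B^2\ge\sqrt T$, which gives the first term. When $H\ge1$, Theorem 2(b) with $k=K-1$ gives the second. The larger of the two bounds is at least half their sum. ∎

### A.7 Proof of Proposition 2

Let $N_j$ be the number of surplus items after interval $j$, with $N_0=0$. This is also the number of missing items. Suppose the oracle pulls $b$ throughout interval $j$, and let $v$ be its last mean reward there.

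Items that become missing in this interval have value at least $v$. Items outside $b$ that become surplus have value at most $v-\Delta$. The number of surplus items in $b$ does not increase. Thus, after the interval, at most $N_{j-1}$ missing items have value below $v$, and at most $N_{j-1}$ surplus items have value above $v-\Delta$.

Pair the missing items with the surplus items. Each pair contributes at least $-1\ge\Delta-2$ to the regret so far, and all but $2N_{j-1}$ pairs contribute at least $\Delta$. Therefore

$$r\ge\Delta\,\mathbb EN_j-4\,\mathbb EN_{j-1}.$$

Induction gives $\mathbb EN_j\le r(5/\Delta)^j$, and $R(T)\ge-\mathbb EN_J$ completes the proof. ∎
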